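# Matching the Optimal Hit Ratio in Joint Caching and Recommendation: One Cache, Metric Catalogues, Bounded Stretch

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a requested content is not cached, the user may accept one of $N$ recommended substitutes. For arbitrary content relations, the resulting hit ratio is approximable within $1-1/e$ and no better, and the miss ratio is not approximable at all, unless P = NP. We study a single cache when the acceptance probability is an arbitrary nonincreasing function, common to all requests, of a metric on the catalogue. We give a deterministic polynomial-time algorithm that respects the cache capacity and attains at least the *optimal* hit ratio, provided that its users tolerate distances stretched by a factor $O(N\log^3(N+1))$. This factor is independent of the catalogue, the cache size and the acceptance function, and no factor below 2 suffices unless P = NP. Without any stretch, the algorithm approximates the miss ratio within $2^{O(N\log(N+1))}$, a constant for fixed $N$, when dissimilarities form a metric or relevances are cosine similarities. For metric dissimilarities, a factor $1.2^N$ is NP-hard.**

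## I. Introduction

A cache can serve a request for a content it does not hold if the user accepts a related one. Sermpezis et al. called this a *soft cache hit* [2]. Costantini, Spyropoulos, Giannakas and Sermpezis [1] limited the number of recommendations to $N$ and optimized caching and recommendation jointly. They proved that the hit ratio is submodular in the cache once the recommendations are optimized, so that greedy placement is a $(1-1/e)$-approximation for one cache. Constant factors are also known for other joint objectives [3]. The experiments in [1] depend strongly on the structure of the content relations, and its authors left the role of this structure for future work.

For arbitrary relations the factor $1-1/e$ is optimal [4]. It also says little about the miss ratio, which determines the backhaul load: if the best cache misses 1% of the requests, the guarantee permits 37%. However, relevance is often computed from a distance between embeddings or audiences. We ask what this structure makes possible.

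The closest earlier work treats one substitute per request. Neglia et al. [5] let the substitution cost be a monotone function of distance. They prove NP-hardness and note that the greedy guarantee does not transfer to cost minimization. The $1-1/e$ barrier persists for semantic caches [6]. Giving the algorithm a larger similarity radius than the optimum was proposed for online caching in [7]. For $N=1$ and a single acceptance threshold, the static problem is $k$-center with outliers, where a tripled radius suffices [8]. For $N=1$ and linear cost it is $k$-median [9].

With $N\ge2$, a request misses only if all its recommendations are rejected, so its cost is a *product* over its $N$ nearest cached contents. Constant factors for fault-tolerant clustering concern sums of distances [10]–[12], and the general reduction to trees in [13] loses a factor that grows with the number of points. We know of no earlier miss-ratio guarantee for the product objective on metric catalogues that is independent of their size.

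Our contributions, all for a single cache and equal content sizes, are the following:

- For every metric and every common acceptance curve, we compute a cache of the prescribed size whose hit ratio under stretch $O(N\log^3(N+1))$ is at least the unstretched optimum (Theorem 2). Neither storage nor probability is lost.
- For each fixed $N$, we obtain a constant-factor approximation of the *unstretched* miss ratio for metric dissimilarities and for positive semidefinite relevance matrices (Corollary 3).
- Unless P = NP, we show that the metric assumption and some stretch are both necessary, and that the miss-ratio factor for metric dissimilarities must be exponential in $N$ (Theorem 4).

Several ingredients have precedents. Pricing storage, growing radii and combining two priced solutions come from Jain and Vazirani [9]. Selecting well-separated points by decreasing score appears in [8] and [14]. Laminar families are used for multiple assignments in [11], and products of distances on trees underlie the greedy orderings of [15]. The new steps are a truncation that splits the priced problem into short components, a lossless reduction of each component to a tree, and a tree that serves two caches at once.

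## II. Problem Setup

### A. Caching and Request Model

One cache stores $C$ contents of equal size from a catalogue $\mathcal K$ of size $K$. Content $k$ is requested with probability $p_k$. Several users with different popularities are covered by averaging their $p_k$. We write "request $k$" when we view content $k$ as a demand.

### B. Content Model

The catalogue carries a metric $d$, with largest distance $\Delta$ and smallest positive distance $\delta$. We write $B(k,\rho)$ for the closed ball. A user who requested $k$ accepts $n$ with probability

$$u_{kn}=1-\psi(d(k,n)),$$

where the *rejection curve* $\psi:[0,\infty]\to[0,1]$ is nondecreasing and $\psi(0)=0$. No continuity or convexity is assumed. The numbers $p_k$, $u_{kn}$ and $d(k,n)$ are rational.

### C. Recommendation Model and Stretch

Each request is shown $N$ cached contents and rejects them independently. We assume $1\le N\le C\le K$. It is optimal to show the $N$ nearest [1, Lemma 2]. Let $d_l(k,S)$ be the $l$-th smallest distance from $k$ to the members of $S$, or $\infty$ if $l>|S|$. We use the same subscript for other distance functions. The miss ratio under *stretch* $\gamma\ge1$ is

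$$M_\gamma(S)=\sum_{k}p_k\prod_{l=1}^N\psi\big(d_l(k,S)/\gamma\big).\tag{1}$$

We put $M=M_1$. The single-cache objective of [1] is $1-M(S)$.

We may replace $\psi(\rho)$ by its value at the smallest occurring distance that is at least $\rho$, and by $\psi(\Delta)$ for $\rho>\Delta$. On caches with at least $N$ contents, this preserves $M$ and can only increase $M_\gamma$. We assume that this has been done, so $\psi$ only takes the values $1-u_{kn}$. Throughout, $0^0=1$.

TABLE I: MAIN NOTATION

| Symbol | Meaning |
|---|---|
| $C$, $N$ | Cache capacity, number of recommendations |
| $d_l(k,S)$ | Distance from $k$ to its $l$-th nearest content in $S$ |
| $M$, $M_\gamma$, $M^t$ | True, stretched and truncated miss ratio |
| $\lambda$ | Price of one cache slot |
| $r_i$, $t_k$ | Radius of level $i$, truncation radius of request $k$ |
| $X$, $V_X$, $c_X$ | A component, its requests, its quota |

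## III. Problem Formulation and Algorithms

**Optimization Problem 1** (Joint Caching and Recommendation on a Metric Catalogue)**.**

$$\mathrm{OPT}=\min\{M(S):S\subseteq\mathcal K,\ |S|=C\}.$$

We seek a cache $S$ of size $C$ with $M_\gamma(S)\le\mathrm{OPT}$. We first solve the problem on trees. We then treat general metrics with a price on storage in place of the capacity, and finally restore the capacity.

### A. Joint Optimization on a Tree

A *hierarchy* on a set $V$ is a rooted tree whose leaves are the elements of $V$. Every node has a height in $[0,\infty]$, and heights are zero at the leaves and nondecreasing toward the root. The hierarchy's distance $\hat d(k,n)$ is the height of the lowest common ancestor of $k$ and $n$.

**Lemma 1.** *Given a hierarchy on $V$, weights $w_k\ge0$, an integer $0\le m\le N$ and a set $A\subseteq V$, let*

$$H(j)=\min_{S\subseteq A,\ |S|=j}\ \sum_{k\in V}w_k\prod_{l=1}^m\psi\big(\hat d_l(k,S)\big),\qquad 0\le j\le|A|.$$

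*Then $H$ is convex. Its values and minimizers can be computed in polynomial time.*

*Proof.* See Appendix A. □

### B. Joint Optimization with a Price on Storage

Fix a rational price $\lambda>0$. Take a rational $r_0\in[\delta/4,\delta/2]$ and put $r_i=4^ir_0$ for $0\le i\le L$, where $L$ is the first index with $r_L\ge\Delta$. Put $r_{-1}=0$.

A *truncation* $t$ gives every request a radius $t_k\in\{r_0,\dots,r_L\}$. We call the index of this radius the *level* of $k$. Define

$$M^t(S)=\sum_kp_k\prod_{l=1}^N\psi\big(\min\{d_l(k,S),t_k\}\big)\ \le\ M(S).\tag{2}$$

In effect, request $k$ is promised $N$ free contents at distance $t_k$. We say that $k$ *sees* $x$ if $d(k,x)<t_k$. The gain of caching $x$ alone is

$$g^t(x)=\sum_kp_k\,\psi(t_k)^{N-1}\big[\psi(t_k)-\psi(\min\{d(k,x),t_k\})\big].\tag{3}$$

It is nondecreasing in $t$, and only requests that see $x$ contribute to it. We call $x$ *live* if $g^t(x)>\lambda$.

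**Lemma 2.** *(a) For $x\notin S$, we have $M^t(S)-M^t(S\cup\{x\})\le g^t(x)$.*

*(b) Let $s\le t$ be a truncation under which no request sees both $x$ and a member of $S$. Then $M^t(S)-M^t(S\cup\{x\})\ge g^s(x)$.*

*Proof.* Let $a_1\le\dots\le a_N\le\psi(t_k)$ be the factors of request $k$ in (2), and let $a=\psi(\min\{d(k,x),t_k\})$. Adding $x$ lowers their product by

$$a_1\cdots a_{N-1}(a_N-a)^+.\tag{4}$$

This gives (a). In (b), $x\notin S$ because $x$ sees itself. If $k$ sees $x$ under $s$, then all $a_l\ge\psi(s_k)$ and $a=\psi(d(k,x))$. So (4) is at least the corresponding term of $g^s(x)$. □

Small radii make the problem decompose, but their promises are harder to keep. Algorithm 1 raises each radius until it finds evidence that an optimal solution has $N$ contents nearby. The evidence is a *certificate*, a set of $N$ well-separated live contents. At any moment of the algorithm, let

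$$F_j=\{x:\ g^{\min\{t,r_j\}}(x)>\lambda\},$$

where the minimum is taken in each coordinate. The set $F_j$ only grows, and it no longer changes after stage $j$.

Once $t$ is final, join two live contents if some request sees both. For a connected component $X$ of this graph:

- $V_X$ is the set of requests that see a member of $X$. These sets are disjoint, and $X\subseteq V_X$.
- The *level* of $X$ is the largest level in $V_X$.
- The *quota* $c_X$ is the largest value of $|W\cap X|$ over the recorded certificates $W$, or 0 if there are none.

**Algorithm 1** Joint Design at Price $\lambda$

1. Set $t_k\leftarrow r_0$ for all $k$. No certificate is recorded yet.
2. In stage $i=1,\dots,L$, do the following for each $k$ with $t_k=r_{i-1}$, one request at a time.
   - For $j=0,\dots,i$, choose a maximal subset of $F_j\cap B(k,30Nr_i)$ whose pairwise distances exceed $4r_j$. If it has at least $N$ members, record $N$ of them as a certificate.
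   - If some recorded certificate lies inside $B(k,30Nr_i)$, then $k$ is *blocked*. Otherwise *raise* it by setting $t_k\leftarrow r_i$.
3. For each component $X$ and each $m\in\{c_X,\dots,N\}$, construct $A_m$ and $\hat M_m$ as in Lemma 4 below. Using Lemma 1, minimize $\lambda|Z|+\hat M_m(Z)$ over all such $m$ and all $Z\subseteq A_m$ with $\min\{|Z|,N\}=m$. Call the minimizing set $S_X$.
4. Return $S=\bigcup_XS_X$.

**Lemma 3.** *The final truncation has the following properties.*

*(a) If $X$ has level $i$, then $V_X$ has diameter at most $22Nr_i$, and its requests have level $i$ or $i-1$.*

*(b) If $X$ has level $i$ and $j<i$, then no $N$ members of $X\cap F_j$ are pairwise more than $8r_j$ apart.*

*(c) If $|S\cap X|\ge c_X$ for all $X$, then $\psi\big(d_N(k,S)/(200N)\big)\le\psi(t_k)$ for every $k$.*

*(d) The function $\lambda|S|+M^t(S)$ has a minimizer $O$ that consists of live contents and satisfies $|O\cap X|\ge c_X$ for all $X$.*

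*Proof.* See Appendix B. □

The next lemma reduces a component to a tree without increasing the optimal priced cost.

**Lemma 4.** *Let $X$ be a component, $0\le m\le N$, and $w_k=p_k\psi(t_k)^{N-m}$. In polynomial time one can construct $A_m\subseteq X$ and a hierarchy on $V_X$ with $d\le88N\hat d$ such that*

$$\hat M_m(Z)=\sum_{k\in V_X}w_k\prod_{l=1}^m\psi\big(\hat d_l(k,Z)\big)$$

*has the following property. For every $Z\subseteq X$ with $\min\{|Z|,N\}=m$, there is $Z'\subseteq A_m$ with $\min\{|Z'|,N\}=m$ and*

$$\lambda|Z'|+\hat M_m(Z')\le\lambda|Z|+\sum_{k\in V_X}p_k\prod_{l=1}^N\psi\big(\min\{d_l(k,Z),t_k\}\big).\tag{5}$$

*Proof.* See Appendix C. □

**Theorem 1** (Priced Storage)**.** *Algorithm 1 runs in polynomial time. Its output satisfies, for every $S'\subseteq\mathcal K$,*

$$\lambda|S|+M_{200N}(S)\le\lambda|S'|+M(S').\tag{6}$$

*Proof.* There are $O(1+\log(\Delta/\delta))$ stages, and every step is polynomial.

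Take $O$ from Lemma 3(d). For each $X$, apply Lemma 4 to $Z=O\cap X$ with $m=\min\{|Z|,N\}\ge c_X$. The resulting $Z'$ is a candidate in step 3. A request in $V_X$ sees no member of $O\setminus X$, and a request outside every $V_X$ sees no member of $O$. Write $m_X=\min\{|S_X|,N\}$. Summing (5) over the components gives

$$\lambda|S|+\sum_X\hat M_{m_X}(S_X)+\sum_{k\notin\bigcup_XV_X}p_k\psi(t_k)^N\le\lambda|O|+M^t(O).\tag{7}$$

The right side is at most $\lambda|S'|+M(S')$, by the choice of $O$ and (2).

The output meets all quotas. By Lemma 3(c), every factor of request $k$ in $M_{200N}(S)$ is therefore at most $\psi(t_k)$. If $k\in V_X$ and $l\le m_X$, we also have

$$d_l(k,S)\le d_l(k,S_X)\le88N\,\hat d_l(k,S_X),$$

so the $l$-th factor is at most $\psi(\hat d_l(k,S_X))$. Hence the left side of (7) is at least $\lambda|S|+M_{200N}(S)$. □

### C. Joint Optimization with a Fixed Capacity

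A search over $\lambda$ produces two caches whose sizes lie on either side of $C$. We represent both on one tree, where convexity gives access to every intermediate size. Put

$$b=45+20\lceil\log_2N\rceil.$$

**Lemma 5.** *Given $S_1,S_2\subseteq\mathcal K$, one can construct in polynomial time a hierarchy on $\mathcal K$ whose distance $\tilde d$ satisfies $\tilde d\ge d$ and*

$$\tilde d_l(k,S_a)\le b^3\,d_l(k,S_a)\qquad\text{for all }k\in\mathcal K,\ l\le N,\ a\in\{1,2\}.$$

*Proof.* See Appendix D. □

**Theorem 2** (Optimal Hit Ratio under Bounded Stretch)**.** *Let $\gamma=200Nb^3=O(N\log^3(N+1))$. There is a deterministic algorithm that, for every instance of Problem 1, returns $S$ with $|S|=C$ and*

$$M_\gamma(S)\le\mathrm{OPT}.$$

*Its running time is polynomial in the input size, with an exponent independent of $N$ and $C$.*

*Proof.* The case $C=K$ is trivial, so let $C<K$. Every expression $\sum_kp_k\prod_{l\le N}\psi(\cdot)$ is an integer multiple of one rational $\eta>0$ of polynomial bit length.

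The set $\mathcal K$ satisfies (6) at price 0. At price 2, Algorithm 1 returns the empty set, as (6) with $S'=\emptyset$ shows. Bisection therefore yields prices $\lambda_1<\lambda_2<\lambda_1+\eta/K$ and sets $S_1,S_2$ that satisfy (6) at these prices, with $|S_1|>C\ge|S_2|$.

Choose $\theta\in[0,1]$ with $\theta|S_1|+(1-\theta)|S_2|=C$. Comparing with an optimal cache in (6) gives $M_{200N}(S_a)\le\mathrm{OPT}+\lambda_a(C-|S_a|)$. Hence

$$\theta M_{200N}(S_1)+(1-\theta)M_{200N}(S_2)\le\mathrm{OPT}+(1-\theta)(\lambda_2-\lambda_1)(C-|S_2|)<\mathrm{OPT}+\eta.$$

Take the hierarchy of Lemma 5 and define

$$\tilde M(S)=\sum_kp_k\prod_{l=1}^N\psi\big(\tilde d_l(k,S)/\gamma\big).$$

Then $M_\gamma\le\tilde M$, and $\tilde M(S_a)\le M_{200N}(S_a)$ for $a=1,2$.

Apply Lemma 1, with all heights divided by $\gamma$, to find $S$ minimizing $\tilde M$ among sets of size $C$. By convexity,

$$\tilde M(S)\le\theta\tilde M(S_1)+(1-\theta)\tilde M(S_2)<\mathrm{OPT}+\eta.$$

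Both $\tilde M(S)$ and $\mathrm{OPT}$ are multiples of $\eta$. So $M_\gamma(S)\le\tilde M(S)\le\mathrm{OPT}$. □

When the rejection curve is a power of the distance, the stretch can be removed at a multiplicative cost.

**Corollary 3** (Miss Ratio without Stretch)**.** *Fix a positive integer $z$, and suppose that $(1-u_{kn})^{1/z}$ is a metric. Then the single-cache miss ratio is approximable in polynomial time within $\gamma^{zN}=2^{O(zN\log(N+1))}$. This holds with $z=2$ whenever the matrix $(u_{kn})$ is symmetric positive semidefinite, with unit diagonal and other entries in $[0,1)$.*

*Proof.* Take $d=(1-u)^{1/z}$ and $\psi(\rho)=\min\{\rho^z,1\}$. The algorithm uses distances only in comparisons with each other and with rational numbers, so the roots cause no difficulty. For this curve and $|S|\ge N$ we have $M(S)=\gamma^{zN}M_\gamma(S)$, and Theorem 2 applies.

In the semidefinite case, $u_{kn}=\langle e_k,e_n\rangle$ for distinct unit vectors $e_k$. Thus $1-u_{kn}=\frac12\|e_k-e_n\|^2$. □

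The corollary covers nonnegative cosine similarities and Gaussian kernels of distinct embeddings ($z=2$), and Jaccard similarities of distinct audiences ($z=1$).

## IV. Hardness Results

We use the following form of Feige's theorem [4], stated in dual form by Feige, Lovász and Tetali [16]. For all constants $c,\varepsilon>0$, given a set system and an integer $\tau$, it is NP-hard to distinguish two cases:

- **Yes:** some $\tau$ sets cover all elements.
- **No:** for every $x\le c\tau$, any $x$ sets leave at least a fraction $(1-1/\tau)^x-\varepsilon$ of the elements uncovered.

We may assume that $\tau$ exceeds any given constant, since bounded $\tau$ permits exhaustive search. Part (a) below is the standard reduction from maximum coverage.

**Theorem 4.** *Fix $N\ge1$.*

*(a) For all $1\le\gamma<2$ and $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from the case where $M_\gamma(S)\ge1/e-\varepsilon$ for every cache of size $C$. If $d$ need not satisfy the triangle inequality, this holds for every constant $\gamma\ge1$.*

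*(b) It is NP-hard to approximate $\mathrm{OPT}$ within $1.2^N$, even when $1-u_{kn}$ is a metric.*

*Proof.* Take $c=N$. The catalogue consists of $N$ copies of each set and $\lceil N\tau/\varepsilon\rceil$ copies of each element. Requests are uniform over the element copies. An element copy is at distance 1 from the copies of the sets containing it. All other distances between distinct contents are 2, so $d$ is a metric. In a cache of size at most $N\tau$, the cached element copies carry at most $\varepsilon$ of the requests.

(a) Let $C=\tau$, and let $\psi$ be 0 on $[0,1]$ and 1 elsewhere. Then $M_\gamma=M$ for $\gamma<2$. In the Yes case, $\mathrm{OPT}=0$. In the No case, every cache misses with probability at least $(1-1/\tau)^\tau-2\varepsilon$. Taking $\tau$ large and rescaling $\varepsilon$ proves the claim. Without the triangle inequality, replace the distance 2 by any number larger than $\gamma$.

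(b) Let $C=N\tau$ and $\psi(\rho)=\min\{\rho/2,1\}$. In the Yes case, caching all $N$ copies of a cover gives $\mathrm{OPT}\le2^{-N}$.

In the No case, fix a cache. An uncached element copy that belongs to $y$ cached set copies misses with probability at least $2^{-y}$. This is the probability that it is uncovered when each cached set copy is retained independently with probability $1/2$. The number $x$ of retained copies is binomial with at most $N\tau$ trials. Therefore

$$M(S)\ge\mathbb E\big[(1-1/\tau)^x\big]-2\varepsilon\ge\Big(1-\frac1{2\tau}\Big)^{N\tau}-2\varepsilon.$$

Since $e^{-1/2}>0.6$, this exceeds $0.6^N$ for large $\tau$ and small $\varepsilon$. □

## V. Conclusion

For one cache on a metric catalogue with a common acceptance curve, the loss of $1-1/e$ disappears once distances are stretched by a factor that depends only on the number of recommendations. The same algorithm bounds the unstretched miss ratio for common similarity measures.

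These are worst-case results, and our constants are far too large to predict practical performance. Two gaps remain. The best stretch lies between 2 and $O(N\log^3(N+1))$. The best miss-ratio factor for metric dissimilarities lies between $1.2^N$ and $2^{O(N\log(N+1))}$. Our proofs do not cover user-specific curves or networks of overlapping caches.

## Appendix A: Proof of Lemma 1

Place a new root of height $\infty$ above the tree. Identify each node $P$ with its set of leaves, and let $a_P$ be the value of $\psi$ at its height. Write $\bar\jmath=\min\{j,m\}$. For $S\subseteq A\cap P$ with $|S|=j$, put

$$\phi_P(S)=\sum_{k\in P}w_k\prod_{l\le\bar\jmath}\psi\big(\hat d_l(k,S)\big).$$

A request in a child $R$ of $P$ first uses the contents in $R$. All other contents of $P$ are at distance equal to the height of $P$. With $j_R=|S\cap R|$, this gives

$$\phi_P(S)=\sum_Ra_P^{\,\bar\jmath-\bar\jmath_R}\,\phi_R(S\cap R).\tag{8}$$

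For fixed $j$, each coefficient depends only on $j_R$. A knapsack recursion over the children thus computes $\min_{|S|=j}\phi_P(S)$ and a minimizer. At the root, multiplying by $\psi(\infty)^{m-\bar\jmath}$ gives $H(j)$.

To prove convexity we may assume $\psi>0$. Indeed, (8) does not use $\psi(0)=0$, and $H$ is continuous in the values of $\psi$. Define

$$\Phi_P(j)=a_P^{-\bar\jmath}\min_{|S|=j}\phi_P(S).$$

Then (8) becomes

$$\Phi_P(j)=\min_{\sum_Rj_R=j}\ \sum_R(a_R/a_P)^{\bar\jmath_R}\,\Phi_R(j_R).\tag{9}$$

Call a sequence *good* if it is nonnegative, nonincreasing and convex. At a leaf, $\Phi$ is constant and hence good. The sequence $(a_R/a_P)^{\bar\jmath}$ is good because $a_R\le a_P$. A product of good sequences is good, since

$$f(j)g(j)-f(j+1)g(j+1)=[f(j)-f(j+1)]\,g(j)+f(j+1)\,[g(j)-g(j+1)]$$

is nonnegative and nonincreasing in $j$. The minimization in (9) merges the increments of good sequences in sorted order, so its result is good. By induction, $H=\psi(\infty)^m\Phi_{\rm root}$ is convex. □

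## Appendix B: Proof of Lemma 3

We begin with two properties of step 2.

**(P1)** *If $k$ is blocked in stage $i$ and $k'$ has final level $i'>i$, then $d(k,k')>22Nr_{i'}$.*

A certificate lies inside $B(k,30Nr_i)$. It does not lie inside $B(k',30Nr_{i'})$, because $k'$ was raised in stage $i'$. Hence $d(k,k')>30N(r_{i'}-r_i)\ge22.5Nr_{i'}$.

**(P2)** *When $k$ is raised in stage $i$, there is no $j\le i$ for which $F_j\cap B(k,30Nr_i)$ contains $N$ points pairwise more than $8r_j$ apart.*

Otherwise these points lie within $4r_j$ of distinct members of the maximal subset chosen in step 2. A certificate is then recorded, and $k$ is blocked.

**Part (a).** Let $k_X\in V_X$ have level $i$. We claim that

$$X\subseteq B(k_X,10Nr_i).\tag{10}$$

If $i=0$, every request in $V_X$ sees only itself, and $X=V_X$ is a singleton.

Let $i\ge1$ and suppose that (10) fails. Follow a path in $X$ from a content seen by $k_X$, stopping at the first content at distance at least $10Nr_i$ from $k_X$. Each step is shorter than $2r_i$. For each $q=0,\dots,N$, the path thus has a point whose distance from $k_X$ lies in $[10qr_i,(10q+2)r_i)$. These $N+1$ points are pairwise more than $8r_i$ apart.

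Consider the requests that see a point of the path under the final truncation. Let $k'$ be the one among them that is raised last. They include $k_X$ and all have level at most $i$, so this raise occurs in stage $i$.

Request $k'$ sees at most one of the $N+1$ points. The other $N$ points already had their final gains just before the raise, so they belonged to $F_i$. They lie within $(20N+5)r_i\le30Nr_i$ of $k'$. This contradicts (P2) and proves (10).

It follows that $V_X\subseteq B(k_X,11Nr_i)$, which gives the diameter bound. A request of level at most $i-2$ was blocked before stage $i$. By (P1) it is too far from $k_X$ to belong to $V_X$.

**Part (b).** The set $F_j$ was already final when $k_X$ was raised in stage $i>j$. Apply (P2) and (10).

**Part (c).** If $t_k=r_L$, then $\psi(t_k)$ is the largest value of $\psi$, and there is nothing to prove.

Otherwise $k$ was blocked in some stage $i$ by a certificate $W\subseteq B(k,30Nr_i)$, and $t_k=r_i/4$. The members of $W$ are live, because gains only increase. Suppose that a component $X$ meeting $W$ has level $i'>i$. Then (10) gives

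$$d(k,k_X)\le30Nr_i+10Nr_{i'}\le17.5Nr_{i'},$$

contrary to (P1). So every component meeting $W$ has level at most $i$. By (10), it lies within $50Nr_i=200Nt_k$ of $k$. The quotas force $S$ to have at least $|W|=N$ contents in these components.

**Part (d).** Let $O$ be a minimizer of smallest size. By Lemma 2(a), all its members are live.

Let $W$ be a certificate recorded from $F_j$, and let $s\le t$ be the truncation that defined $F_j$ at that time. For $x\in W$ we have $g^s(x)>\lambda$. By Lemma 2(b) and the optimality of $O$, some request sees, under $s$, both $x$ and a member $o_x$ of $O$.

Thus $o_x$ lies in the component of $x$, and $d(x,o_x)<2r_j$. The members of $W$ are more than $4r_j$ apart, so the contents $o_x$ are distinct. Hence $|O\cap X|\ge|W\cap X|$ for all $X$. □

## Appendix C: Proof of Lemma 4

Let $X$ have level $i$.

**Construction.** We define *clusters* $Y\subseteq X$ and their *cells* $V(Y)\supseteq Y$, from level $i$ down to level 0. The only level-$i$ cluster is $X$, with cell $V_X$.

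Given a cluster $Y$ of level $j\ge1$, put $r=r_{j-1}$ and give each $x\in Y$ the score

$$h(x)=\sum_{k\in V(Y)}w_k\big[\psi(r)-\psi(\min\{d(k,x),r\})\big].$$

Scan $Y$ by nonincreasing score. Select a content as a *leader* if it is more than $8r$ from all earlier leaders. Stop when there are $N$ leaders or $Y$ is exhausted. *Keep* the contents of $Y$ that lie within $8r$ of a leader.

If $o\in Y$ is not kept, then there are $N$ leaders, and each has score at least $h(o)$.

The children of $Y$ are the connected components of the kept contents, where two contents are joined if their distance is less than $2r$. The cell of a child $Y'$ is

$$V(Y')=\{k\in V(Y):d(k,Y')<r\}.$$

These cells are disjoint. Each child is covered by at most $N$ balls of radius $8r$, linked by steps shorter than $2r$. Its cell therefore has diameter at most $16Nr+2(N-1)r+2r=18Nr$. Level-0 clusters and cells are singletons, because $2r_0\le\delta$.

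Let $A_m$ be the union of the level-0 clusters. The cells form a hierarchy on $V_X$, in which a level-$j$ cell has height $r_{j-1}$. A request that belongs to a cell of positive level but to none of its child cells is attached to it as a leaf. Together with Lemma 3(a), the bound above shows that every level-$j$ cell has diameter at most $22Nr_j$. Hence $d\le88N\hat d$.

**Intermediate costs.** For $k\in V_X$ and $x$ in a level-$j$ cluster $Y$, define

$$d^j(k,x)=\begin{cases}\min\{d(k,x),r_{j-1}\}&\text{if }k\in V(Y),\\ \hat d(k,x)&\text{otherwise.}\end{cases}$$

In the second case the value is at least $r_j$ and is the same for all $x\in Y$. For $Z$ contained in the union of the level-$j$ clusters, put

$$E_j(Z)=\lambda|Z|+\sum_{k\in V_X}w_k\prod_{l=1}^m\psi\big(d^j_l(k,Z)\big).$$

Lemma 3(a) gives $t_k\ge r_{i-1}$ on $V_X$. Also, if $m<N$, the last $N-m$ factors on the right side of (5) equal $\psi(t_k)$. So $E_i(Z)$ is at most that right side. At the other end, $E_0(Z)=\lambda|Z|+\hat M_m(Z)$.

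If $x$ belongs to a child $Y'$ of a level-$j$ cluster $Y$, then $d^{j-1}(k,x)\le d^j(k,x)$. This is clear for $k\in V(Y')$ and for $k\notin V(Y)$. For $k\in V(Y)\setminus V(Y')$, both sides equal $r_{j-1}$.

It therefore suffices to prove the following for each $j\ge1$. *A member $o$ of $Z$ that lies in a level-$j$ cluster $Y$ and is not kept can be deleted, or replaced by a kept content, without increasing $E_j$ or changing $\min\{|Z|,N\}$.* Repeating this step, and descending through the levels, produces $Z'$.

Write $n=|Z\cap Y|$, $r=r_{j-1}$, $a=\psi(r)$ and $a_k(x)=\psi(\min\{d(k,x),r\})$.

**Case 1: $n\le N$.** Then $n\le m$. Each of the other $n-1<N$ members of $Z\cap Y$ is within distance $2r$ of at most one leader. So some leader $x$ is more than $2r$ from all of them. Replace $o$ by $x$.

Requests outside $V(Y)$ are unaffected. Under $d^j$, a request in $V(Y)$ uses all $n$ members of $Z\cap Y$, and then $m-n$ contents of other clusters. The latter contribute a factor $\kappa$ that is the same throughout $V(Y)$.

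Let $\pi_k\le a^{n-1}$ be the product of $a_k(y)$ over $y\in(Z\cap Y)\setminus\{o\}$. Before the replacement, the cost of $V(Y)$ is

$$\kappa\sum_kw_k\pi_ka_k(o)\ \ge\ \kappa a\sum_kw_k\pi_k-\kappa a^{n-1}h(o).$$

If $a_k(x)<a$, then $d(k,x)<r$, and so $\pi_k=a^{n-1}$. After the replacement, the cost is thus exactly

$$\kappa a\sum_kw_k\pi_k-\kappa a^{n-1}h(x).$$

Since $h(x)\ge h(o)$, it has not increased.

**Case 2: $n>N$.** Then $m=N$ and $w_k=p_k$. Delete $o$, which saves $\lambda$.

At least $N$ members remain in $Y$, so requests outside $V(Y)$ are unaffected. Requests in $V(Y)$ use only members of $Y$. By the calculation in (4), their cost increases by at most $a^{N-1}h(o)$.

The $N$ leaders are pairwise more than $8r_{j-1}$ apart, and $j-1<i$. By Lemma 3(b), some leader $x$ is outside $F_{j-1}$. All requests in $V(Y)$ have $t_k\ge r$, so

$$a^{N-1}h(o)\le a^{N-1}h(x)\le g^{\min\{t,r\}}(x)\le\lambda.$$

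Hence $E_j$ does not increase. □

## Appendix D: Proof of Lemma 5

We first prove a partition property of graphs. Write $\Gamma(R)$ for the closed neighborhood of a vertex $R$.

**Claim.** *Give the vertices of a graph nonnegative integer weights, and let $\sigma(R)$ be the minimum of $N$ and the weight of $\Gamma(R)$. One can partition the vertices in polynomial time so that the group of each $R$ has weight at least $\sigma(R)$, and any two vertices of a group are at most $22+10\log_2N$ hops apart.*

*Proof of the claim.* Scan the vertices by nonincreasing $\sigma$, skipping those already assigned to a group. Let $R$ be the current vertex.

- If the unassigned vertices within 6 hops of $R$ have total weight at least $\sigma(R)$, they form a new group, *founded* by $R$.
- Otherwise $\sigma(R)\ge1$, and $R$ has an assigned neighbor. Then $R$ *joins* the group of its earliest-assigned neighbor, which we call its parent.

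A group weighs at least the $\sigma$-value of its founder. All its other members come later in the scan order, so the weight condition holds.

To bound distances, consider a chain $R_0,R_1,\dots,R_n$ in which $R_0$ is an initial member of a group and each later vertex joined with its predecessor as parent. Fix $q\ge1$. For $q'\ge q+2$, no vertex of $\Gamma(R_{q'})$ was assigned earlier than $R_{q'-1}$. So all of $\Gamma(R_{q'})$ was unassigned when $R_q$ was scanned.

Suppose that $R_n$ is more than 4 hops from $R_q$. Then some $R_{q'}$ with $q'>q+2$ is exactly 3 hops from $R_{q+2}$. The sets $\Gamma(R_{q+2})$ and $\Gamma(R_{q'})$ are disjoint and lie within 6 hops of $R_q$. Each has weight at least $\sigma(R_{q'})$. Since $R_q$ did not found a group,

$$2\sigma(R_{q'})<\sigma(R_q).$$

We have thus moved at most 5 hops and halved $\sigma$. Joining vertices have $1\le\sigma\le N$, so this can be repeated at most $\log_2N$ times, starting from $q=1$. Hence $R_n$ is within $6+1+5\log_2N+4$ hops of the founder. This proves the claim.

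Now put $D_i=b^ir_0$ and let $\mathcal P_0$ be the partition of $\mathcal K$ into singletons. Suppose that the parts of $\mathcal P_{i-1}$ have diameter at most $D_{i-1}$. Join two parts if their distance is at most $D_{i-1}$. Weight each part by its number of members of $S_a$, where $a=1$ for odd $i$ and $a=2$ for even $i$. Merge the groups given by the claim to obtain $\mathcal P_i$.

The new parts have diameter at most $(45+20\log_2N)D_{i-1}\le D_i$. Moreover, the new part containing any $k$ has at least

$$\min\{N,\ |S_a\cap B(k,D_{i-1})|\}\tag{11}$$

members of $S_a$. Continue for two steps beyond the first index with $D_i\ge\Delta$. Give the parts of $\mathcal P_i$ height $D_i$ for $i\ge1$, and add a root of height $\infty$. Then $\tilde d\ge d$.

Finally, let $l\le N$ and $\rho=d_l(k,S_a)$. The required bound is immediate if $\rho$ is 0 or $\infty$. Otherwise $\rho>D_0$. Let $j$ be the first index with $D_j\ge\rho$, so that $D_j<b\rho$. One of the steps $j+1$ and $j+2$ uses $S_a$. By (11), the part of $\mathcal P_{j+2}$ containing $k$ has at least $l$ members of $S_a$. Therefore $\tilde d_l(k,S_a)\le D_{j+2}<b^3\rho$. □
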